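# A necessary, sufficient and generic condition for finite termination of solver-based methods for nonconvex bilevel programs

Claude

*Autonomous unpublished manuscript*

**Abstract** A bounding algorithm is analyzed for inequality constrained bilevel programs with continuous, possibly nonconvex functions on compact host sets. The finite termination theorem of Mitsos, Lemonidis and Barton requires near-optimal Slater points in the inner program. This requirement is replaced by a strictly weaker condition, which is necessary and sufficient for termination of the algorithm. If the outer host set has no isolated points, the condition is necessary for every correct deterministic method that accesses the problem only by inexactly solving single-level subproblems built from function values. The condition is also generic. After a quadratic polynomial with $n_y+2$ coefficients is added to the inner objective and constraints, where $n_y$ is the number of inner variables, it can fail only on countably many Lipschitz hypersurfaces of coefficients. The Slater requirement can fail on an open set. For Lipschitz functions, fixed tolerances and coefficients drawn uniformly from a ball, $O(\beta^{-n_y})$ subproblems suffice with probability at least $1-\beta$, and this exponent is sharp for the algorithm. A deterministic variant terminates on every instance, at the price of an arbitrarily small proximal term in the inner program.

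**Keywords** Bilevel program · nonconvex · global optimization · finite termination · genericity

## 1 Introduction

In a bilevel program, some variables of an *outer program* must solve an *inner program* that is parametrized by the others. This article treats the optimistic formulation

$$
\begin{aligned}
f^*=\inf_{x\in X,\;y\in Y}\ & f(x,y)\\
\text{s.t. }& g(x,y)\le 0,\\
& y\in\arg\min_{z\in Y}\{h(x,z): p(x,z)\le 0,\ q(z)\le 0\},
\end{aligned}\tag{1}
$$

with compact host sets and continuous functions. Neither convexity nor differentiability is assumed.

Mitsos, Lemonidis and Barton [13, Theorem 1] proved that a bounding algorithm solves (1) to $\varepsilon$-optimality in finitely many steps. Their key hypothesis is that, at each competitive $x$, the inner optimal value can be approached by points with $p(x,z)<0$. Hypotheses of this type are retained in the extensions to integer variables [12] and to uniquely solvable coupling equations [5]. The Branch-and-Sandwich algorithm [11] assumes smoothness and an inner constraint qualification. Tsoukalas et al. [19] and Mitsos and Tsoukalas [14] work with disjunctive relaxations of generalized semi-infinite programs. Convergence in [14] rests on the assumption that the relaxation preserves the optimal value.

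The following example shows that inner Slater points can be missing in simple programs.

*Example 1.1* Let $X=[-\frac12,\frac12]$, $Y=[0,1]$ and

$$f=y-x,\qquad h=-z,\qquad p=\min\{z-\tfrac14,\ 1-x-z\},$$

with no other constraints. The inner solution is $y=\frac14$ for $x<0$. At $x=0$ a second component of the inner feasible set appears, and the solution jumps to $y=1$. Hence $f^*=\frac14$ is not attained. At $x=0$ no strictly feasible point is near-optimal in the inner program. Example 6.1 shows that this behavior persists under perturbation.

It is therefore natural to ask which instances can be solved finitely at all, and whether these are typical. For smooth generalized semi-infinite programs, the disjunctive relaxation generically describes the closure of the feasible set [7,8]. These results do not cover (1), because the constraint function $h(x,y)-h(x,z)$ vanishes at $z=y$ however $h$ is perturbed. Related results concern Baire-generic solvability of sup-inf problems [6], and nondegeneracy of randomly tilted smooth inner programs at almost every $x$ [10]. Regularity at almost every $x$ does not suffice here, since the outer program may seek out the exceptional points.

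Sections 2–4 contain the definitions and the bounding procedures. These procedures combine the exchange method of Blankenship and Falk [3] with the relaxation and the restriction of the right-hand side used in [14]. No novelty is claimed for these devices. Section 5 gives the exact termination condition and shows that the hypothesis of [13] implies it. If $X$ has no isolated points, the condition is also necessary for every correct solver-based method, as defined there. Section 6 proves that the condition holds for almost every quadratic perturbation of any continuous inner program. For Lipschitz functions it also gives a sharp tail bound on the number of subproblems. Section 7 presents a variant that selects a small perturbation itself and always terminates.

The main contributions are the necessity, genericity and complexity results, Theorems 2–4. The first uses the principle that inexact computation can decide only statements that are stable under perturbation, compare [16]. The other two draw on three older ideas: quadratic terms single out minimizers [4], a perturbed inner objective can steer the follower [15], and random coefficients create gaps between optimal and competing solutions [2], as in smoothed analysis [18].

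## 2 Definitions and assumptions

### 2.1 Definitions

Norms are Euclidean, $n=n_y\ge1$, and the infimum over an empty set is $+\infty$. Write $P=\max_i p_i$ and $G=\max_i g_i$, using the constant $-1$ if there are no such constraints. Set

$$Z=\{z\in Y:q(z)\le0\},\qquad Q=\{(x,y)\in X\times Z: G(x,y)\le 0,\ P(x,y)\le0\}.$$

The optimal value and the solution set of the inner program are denoted $\bar h(x)$ and $H(x)$.

**Definition 1** (*Rivals*) Let

$$\varphi(x,y,z)=\min\{-P(x,z),\ h(x,y)-h(x,z)\}.$$

A point $z\in Z$ is a *rival* of $(x,y)$ if $\varphi(x,y,z)\ge0$, that is, if it is feasible in the inner program and at least as good as $y$.

**Definition 2** (*Relaxation*) Let

$$R=\{(x,y)\in Q:\varphi(x,y,z)\le0\ \ \forall z\in Z\},\qquad f^R=\inf_R f.$$

Every feasible point of (1) belongs to $R$, so $f^R\le f^*$. The function $-\varphi$ is known as the improvement function. Enclosures of this kind are studied by Schwarze and Stein [17].

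**Definition 3** (*$\varepsilon$-Optimality*) Fix tolerances $\varepsilon_f,\varepsilon_h\in(0,\infty)$ and $\varepsilon_y,\varepsilon_u\in(0,\infty]$. Let

$$\kappa(x,y,z)=\max\{h(x,y)-h(x,z)-\varepsilon_h,\ \ \|z-y\|-\varepsilon_y,\ \ f(x,z)-f(x,y)-\varepsilon_u\},$$

where terms with an infinite tolerance are omitted. A point $(x,y)\in Q$ is *$\varepsilon$-feasible* if $\kappa(x,y,z)<0$ for all its rivals $z$. The set of such points is denoted $A$, and $f^A=\inf_A f$. A point of $A$ is *$\varepsilon$-optimal* if $f(x,y)<f^*+\varepsilon_f$.

*Remark 1* Every $z\in H(x)$ is a rival of $(x,y)\in Q$. For $\varepsilon_y=\varepsilon_u=\infty$, membership in $A$ therefore means $h(x,y)<\bar h(x)+\varepsilon_h$, and Definition 3 is that of [13] with strict inequalities.

Finite values give stronger guarantees. Every exact inner solution then lies within $\varepsilon_y$ of $y$. If $g$ does not depend on $y$, every pair $(x,z)$ with $z\in H(x)$ is exactly feasible in (1), and an $\varepsilon$-optimal point gives the enclosure
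$$f(x,y)-\varepsilon_f<f^*<f(x,y)+\varepsilon_u .$$

**Definition 4** (*Subproblem*) Regard the data $d=(f,g,h,p,q)$ as a map on $X\times Y$. A *subproblem* is a program

$$\min_{w\in W}\ \Phi_0\big(w,d(\pi_1(w)),\dots,d(\pi_m(w))\big)\quad\text{s.t.}\quad \Phi_j\big(w,d(\pi_1(w)),\dots,d(\pi_m(w))\big)\le0,\quad j=1,\dots,l.$$

Here $W$ is a compact subset of a Euclidean space, and the functions $\Phi_j$ and $\pi_i:W\to X\times Y$ are continuous.

An *admissible answer* for a tolerance $\delta>0$ is the report "infeasible" if the subproblem is infeasible. Otherwise it consists of a feasible point $w$, the values $d(\pi_i(w))$, and a lower bound $\ell$ on the optimal value that is within $\delta$ of the objective value at $w$.

### 2.2 Assumptions

As in [13], a global solver that gives admissible answers is assumed to be available. Here it must accept any positive tolerance; see [9] for the role of solver accuracy in exchange methods. The following two assumptions hold throughout.

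**Assumption 1** (*Host Sets*) The sets $X\subset\mathbb R^{n_x}$ and $Y\subset\mathbb R^{n}$ are compact, and $X$ and $Z$ are nonempty.

**Assumption 2** (*Continuity*) The map $d$ is continuous on $X\times Y$.

Consequently $Z$, $Q$ and $R$ are compact, and

$$A=\Big\{(x,y)\in Q:\ \max_{z\in Z}\min\{\varphi,\kappa\}(x,y,z)<0\Big\}.\tag{2}$$

The further hypothesis of [13, Assumption 3] is *not* assumed. It is stated for comparison.

**(S)** There is $\tilde\varepsilon>0$ such that every $x\in X$ for which both $\{y\in Y:G(x,y)\le0\}$ and the inner feasible set are nonempty satisfies at least one of the following:

- (a) For each $\eta>0$ there is $z\in Z$ with $P(x,z)<0$ and $h(x,z)\le\bar h(x)+\eta$.
- (b) $f(x,y)>f^*+\tilde\varepsilon$ for all $y$ with $(x,y)\in Q$.

Its place is taken by the condition

**(T)** $\quad R=\emptyset\quad$ or $\quad f^A<f^R+\varepsilon_f$.

## 3 Lower bounding procedure

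Both bounds are computed by the same exchange loop. Its input is a tolerance $\delta>0$ and a continuous function $\gamma$ on $X\times Z\times Z$, formed from $\varphi$ and $\kappa$.

*Subroutine 1* (Exchange) Set $D=\emptyset$ and repeat the following steps.

1. Solve
$$\min_{(x,y)\in Q} f(x,y)\quad\text{s.t.}\quad\gamma(x,y,z)\le0\quad\forall z\in D\tag{3}$$
with tolerance $\delta$. **IF** infeasible **THEN** return $\ell=+\infty$. Otherwise obtain a point $(x,y)$ and a lower bound $\ell$.
2. Maximize $\gamma(x,y,\cdot)$ over $Z$ with tolerance $\delta$, obtaining a point $z$.
3. **IF** $\gamma(x,y,z)\le\delta$ **THEN** return $\ell$ and $(x,y)$ **ELSE** add $z$ to $D$.

Let $\rho$ be the radius of a ball about the origin that contains $Z$.

**Lemma 1** (Properties of the Exchange Loop) *Subroutine 1 terminates finitely, and:*

1. *$\ell\le f(x',y')$ for every $(x',y')\in Q$ with $\max_Z\gamma(x',y',\cdot)\le0$.*
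2. *If $\ell<\infty$, the returned point lies in $Q$ and satisfies $f(x,y)\le\ell+\delta$ and $\max_Z\gamma(x,y,\cdot)\le2\delta$.*
3. *If $\gamma$ is $L$-Lipschitz in $z$, at most $2(1+2\rho L/\delta)^n$ passes through the loop are made.*

*Proof* Suppose that $z$ is added at the point $(x,y)$. Then $\gamma(x,y,z)>\delta$, while $\gamma(x,y,z')\le0$ for every earlier $z'\in D$. By uniform continuity, the points of $D$ are pairwise at least a fixed distance $\eta>0$ apart. Comparing volumes of balls gives $|D|\le(1+2\rho/\eta)^n$, and there are $|D|+1$ passes. In the Lipschitz case one can take $\eta=\delta/L$.

The first claim holds because $(x',y')$ is feasible in (3) for every $D$. The second follows from the stopping test and the solver tolerance. □

The lower bound $LBD$ is the value $\ell$ returned for $\gamma=\varphi$. By Lemma 1,
$$LBD\le f^R\le f^*.$$

**Lemma 2** (Convergence of the Lower Bound) *Let $(x^k,y^k)\in Q$ be an infinite sequence with $\limsup_k\max_Z\varphi(x^k,y^k,\cdot)\le0$. Then $R\neq\emptyset$ and $\liminf_k f(x^k,y^k)\ge f^R$.*

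*In particular, $LBD\to f^R$ as $\delta\to0$. If $R=\emptyset$, then $LBD=+\infty$ for all small $\delta$.*

*Proof* The set $Q$ is compact, and by continuity every accumulation point of the sequence lies in $R$. This proves the first statement. The others follow by applying it to the points returned by Subroutine 1 and using Lemma 1. □

## 4 Upper bounding procedure

The upper bounding procedure of [13] probes the value of $x$ found by the lower bounding problem. In Example 1.1 the relaxation is minimized at $x=0$, where the inner solution is poor for the outer program. A separate search is therefore made, by calling Subroutine 1 with

$$\gamma=\min\{\varphi,\kappa\}+3\delta.\tag{4}$$

**Lemma 3** (Upper Bounding) *Any point returned for (4) lies in $A$. If some $(x',y')\in Q$ satisfies*

$$\max_{z\in Z}\min\{\varphi,\kappa\}(x',y',z)\le-3\delta,\tag{5}$$

*then a point is returned, and its objective value is at most $f(x',y')+\delta$.*

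*Proof* A returned point has $\max_Z\gamma\le2\delta$. Hence $\max_Z\min\{\varphi,\kappa\}\le-\delta$, and (2) applies. Under (5), Lemma 1 gives $\ell\le f(x',y')<\infty$ and $f(x,y)\le\ell+\delta$. □

## 5 Basic algorithm

**Algorithm 1** (Basic Algorithm)

1. (**Initialization**) Set $\delta=\frac12$.
2. (**Lower Bounding**) Call Subroutine 1 with $\gamma=\varphi$ to obtain $LBD$. **IF** $LBD=+\infty$ **THEN** report infeasibility and terminate.
3. (**Upper Bounding**) Call Subroutine 1 with (4).
4. (**Termination**) **IF** Step 3 returned a point $(x,y)$ with $f(x,y)<LBD+\varepsilon_f$ **THEN** output it and terminate.
5. (**Loop**) Halve $\delta$ and go to Step 2.

### 5.1 Convergence proof

**Theorem 1** (Finite Termination) *On termination, Algorithm 1 either reports infeasibility correctly or outputs an $\varepsilon$-optimal point. Whichever admissible answers the solver gives, the algorithm terminates finitely if and only if (T) holds.*

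*Proof* Termination in Step 2 implies $R=\emptyset$, so (1) is infeasible. Termination in Step 4 gives a point of $A$ with

$$f^A\le f(x,y)<LBD+\varepsilon_f\le f^R+\varepsilon_f\le f^*+\varepsilon_f.$$

In both cases the output is correct and (T) holds.

Conversely, assume (T). If $R=\emptyset$, termination follows from Lemma 2. Otherwise choose $(x',y')\in A$ with $f(x',y')<f^R+\varepsilon_f$. By (2), inequality (5) holds for all small $\delta$. By Lemma 2, $f(x',y')+\delta<LBD+\varepsilon_f$ for all small $\delta$. Lemma 3 then shows that the test in Step 4 succeeds. □

**Corollary 1** (Slater Points) *If (S) holds, then (1) is infeasible or its infimum is attained. Moreover, (T) holds for $\varepsilon_y=\varepsilon_u=\infty$ and all $\varepsilon_f,\varepsilon_h>0$.*

*Proof* Assume $R\ne\emptyset$, since otherwise there is nothing to prove. Let $(\bar x,\bar y)$ minimize $f$ on $R$. Because $f(\bar x,\bar y)\le f^*$, alternative (b) fails at $\bar x$, so (a) holds.

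For $\eta>0$ let $z$ be the point given by (a). From $P(\bar x,z)<0$ and $\varphi(\bar x,\bar y,z)\le0$ it follows that
$$h(\bar x,\bar y)\le h(\bar x,z)\le\bar h(\bar x)+\eta.$$
Thus $\bar y\in H(\bar x)$. Hence $(\bar x,\bar y)$ solves (1) and lies in $A$, and $f^A\le f^R$. □

Algorithm 1 therefore delivers the guarantee of [13, Theorem 1] on every instance covered there.

### 5.2 Necessity for other methods

A *solver-based method* is a deterministic rule that, given the host sets, the tolerances and the previous answers, either poses a subproblem with a positive tolerance or stops. It may use subproblems of any size, but it has no access to derivatives or formulas for $d$. It is *correct* if, for all continuous data and all admissible answers, it stops only with an $\varepsilon$-optimal point or a true report of infeasibility. Algorithm 1 is such a method.

**Theorem 2** (Necessity) *Let $X$ have no isolated points. If some correct solver-based method terminates on an instance for all admissible answers, then the instance satisfies (T). Hence Algorithm 1 terminates on it as well.*

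The proof constructs data that the method cannot distinguish from $d$, and for which the value $f^R$ is attained by a feasible point.

*Proof* Assume $R\ne\emptyset$, and let $(\bar x,\bar y)$ minimize $f$ on $R$. Answer each feasible subproblem, posed with tolerance $\delta$, by an exact minimizer and a bound $\ell$ lying exactly $\delta$ below the optimal value. The method stops after finitely many subproblems.

Let $E\subset X$ consist of the $x$-components of all points $\pi_j(w)$ occurring in the answers, and of the output point if there is one. Since $E$ is finite, there are points $x^i\in X\setminus E$ converging to $\bar x$. Choose continuous functions $\chi_i:X\to[0,1]$ with $\chi_i(x^i)=1$ and $\chi_i=0$ on $E$. Define

$$d^i(x,z)=d(x,z)+\chi_i(x)\Big(d(\bar x,z)-d(x^i,z)+\tfrac1i\|z-\bar y\|^2\,e_p\Big),$$

where $e_p$ has entries one in the components of $p$ and zero elsewhere. The function $q$ is unchanged, $d^i=d$ on $E\times Y$, and $d^i\to d$ uniformly.

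For large $i$, all answers remain admissible for $d^i$. Indeed, the returned points keep their function values, so only a report of infeasibility or a bound $\ell$ could become false. Suppose that this happens for one subproblem and infinitely many $i$. There are then points $w^i$ feasible for the data $d^i$, with objective value below $\ell$ in the second case. An accumulation point is feasible for $d$, with objective value at most $\ell$ in the second case. This contradicts infeasibility or the choice of $\ell$, respectively.

Fix such an $i$. Given the same answers, the method produces the same output for $d^i$ as for $d$. At $x^i$, the new data are the old data at $\bar x$, with $\|z-\bar y\|^2/i$ added to $p$. Thus $\bar y$ satisfies the inner and outer constraints there. Every other inner feasible point $z$ has $P(\bar x,z)<0$, and therefore $h(\bar x,z)\ge h(\bar x,\bar y)$. So $(x^i,\bar y)$ is feasible in the new bilevel program, with objective value $f^R$.

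Correctness for $d^i$ implies that the output is a point $(\hat x,\hat y)$ whose new objective value is below $f^R+\varepsilon_f$. Since $\hat x\in E$, this value is $f(\hat x,\hat y)$. Correctness for $d$ gives $(\hat x,\hat y)\in A$. Hence $f^A<f^R+\varepsilon_f$. □

*Remark 2* A method that is correct for the nonstrict inequalities of [13] is correct in the present sense for any larger $\varepsilon_f$ and $\varepsilon_h$. Theorem 2 applies to it with those tolerances.

## 6 Perturbation of the inner program

For $\theta=(a,b,c)\in\mathbb R\times\mathbb R^n\times\mathbb R$ let

$$\psi_\theta(z)=a+b^{\mathrm T}z+c\|z\|^2.$$

Program $(1_\theta)$ is obtained by adding $\psi_\theta$ to $h$ and to each component of $p$. The functions $f$, $g$ and $q$ are unchanged. Objects belonging to $(1_\theta)$ carry the subscript $\theta$.

A *Lipschitz hypersurface* is a set $\{\theta+\tau(\theta)\xi:\theta\in\xi^\perp\}$, where $\xi\ne0$ and $\tau:\xi^\perp\to\mathbb R$ is Lipschitz. Such a set is closed and has Lebesgue measure zero.

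### 6.1 Convergence proof

No perturbation changes $h(x,y)-h(x,z)$ at $z=y$. The proof separates the rivals near $y$, which are harmless within the tolerances, from the distant ones. Against the distant ones a single direction of perturbation favors $y$, simultaneously for all $x$.

Fix the tolerances and a closed ball $\Theta\subset\mathbb R^{n+2}$ of radius $\sigma>0$. Put $\mu=\frac12\min\{\varepsilon_h,\varepsilon_y,\varepsilon_u\}$, so that $\kappa_\theta(x,y,y)=-2\mu$. By uniform continuity there is $r>0$ such that

$$\kappa_\theta(x,y,z)\le-\mu\qquad\text{for all }\theta\in\Theta,\ x\in X\text{ and }y,z\in Z\text{ with }\|z-y\|\le3r.\tag{6}$$

Choose a finite set $V\subset Z$ such that every point of $Z$ is within $r$ of $V$. Let $f_{\min}$ and $f_{\max}$ be the extreme values of $f$ on $X\times Z$, and let $J=\lceil2(f_{\max}-f_{\min})/\varepsilon_f\rceil$. For $v\in V$ and $j=0,\dots,J$, put $\lambda_j=f_{\min}+j\varepsilon_f/2$ and

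$$U_{v,j}=\{(x,y)\in X\times Z:\ \|y-v\|\le r,\ G(x,y)\le0,\ f(x,y)\le\lambda_j\}.$$

These $K=|V|(J+1)$ compact sets do not depend on $\theta$. For each nonempty one define

$$M_{v,j}(\theta)=\min_{(x,y)\in U_{v,j}}\ \max\Big\{P_\theta(x,y),\ \max_{z\in Z,\ \|z-v\|\ge2r}\varphi_\theta(x,y,z)\Big\},$$

where a maximum over an empty set is omitted. Finally let $\xi_v=(\|v\|^2-2r^2,\,-2v,\,1)$, so that
$$\psi_{\xi_v}(z)=\|z-v\|^2-2r^2.$$

**Lemma 4** (Monotonicity) *Each $M=M_{v,j}$ is Lipschitz on $\mathbb R^{n+2}$ and satisfies*

$$M(\theta+t\xi_v)\le M(\theta)-tr^2\qquad\text{for all }\theta\text{ and all }t\ge0.\tag{7}$$

*Its zero set is a Lipschitz hypersurface.*

*Proof* The functions $P_\theta$ and $\varphi_\theta$ are Lipschitz in $\theta$ with constant $\Lambda=2\max_{z\in Z}\|(1,z,\|z\|^2)\|$. Minima and maxima preserve this property.

If $\|y-v\|\le r$ and $\|z-v\|\ge2r$, then $\psi_{\xi_v}(y)\le-r^2$ and $\psi_{\xi_v}(z)\ge2r^2$. Replacing $\theta$ by $\theta+t\xi_v$ therefore decreases each of
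$$P_\theta(x,y),\qquad -P_\theta(x,z),\qquad h_\theta(x,y)-h_\theta(x,z)$$
by at least $tr^2$. This proves (7).

By (7) and continuity, each line $\theta+\mathbb R\xi_v$ with $\theta\in\xi_v^\perp$ contains exactly one zero $\theta+\tau(\theta)\xi_v$ of $M$. For $\theta,\theta'\in\xi_v^\perp$,

$$r^2|\tau(\theta)-\tau(\theta')|\le|M(\theta+\tau(\theta')\xi_v)|\le\Lambda\|\theta-\theta'\|.$$

Hence $\tau$ is Lipschitz. □

**Lemma 5** (Termination Margin) *Let $\theta\in\Theta$ and $\delta\le\min\{\mu/3,\varepsilon_f/5\}$. If $|M_{v,j}(\theta)|>3\delta$ for all nonempty $U_{v,j}$, then an iteration of Algorithm 1 on $(1_\theta)$ with this $\delta$ ends in termination.*

*Proof* Suppose that Step 2 does not terminate. By Lemma 1 it yields $(x,y)\in Q_\theta$ with $f(x,y)\le LBD+\delta$ and $\max_Z\varphi_\theta(x,y,\cdot)\le2\delta$.

Choose $v\in V$ within $r$ of $y$, and choose $j$ with $f(x,y)\le\lambda_j\le f(x,y)+\varepsilon_f/2$. Then $(x,y)\in U_{v,j}$, so $M_{v,j}(\theta)\le2\delta$. The hypothesis forces $M_{v,j}(\theta)<-3\delta$.

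Let $(x',y')\in U_{v,j}$ attain this minimum. Then $P_\theta(x',y')<0$, so $(x',y')\in Q_\theta$. Consider any $z\in Z$.

- If $\|z-v\|\ge2r$, then $\varphi_\theta(x',y',z)<-3\delta$.
- Otherwise $\|z-y'\|\le3r$, and (6) gives $\kappa_\theta(x',y',z)\le-3\delta$.

Thus (5) holds. By Lemma 3, Step 3 returns a point with objective value at most

$$\lambda_j+\delta\le LBD+\varepsilon_f/2+2\delta<LBD+\varepsilon_f.$$

The algorithm terminates in Step 4. □

**Theorem 3** (Generic Finite Termination) *Let only Assumptions 1 and 2 hold.*

1. *For fixed tolerances and any closed ball $\Theta$, Algorithm 1 terminates finitely on $(1_\theta)$ for all $\theta\in\Theta$ outside finitely many Lipschitz hypersurfaces.*
2. *For all $\theta\in\mathbb R^{n+2}$ outside countably many Lipschitz hypersurfaces, it terminates finitely on $(1_\theta)$ for every choice of tolerances.*

*Proof* Remove the at most $K$ zero sets of Lemma 4. At any remaining $\theta\in\Theta$, Lemma 5 applies once $\delta$ is small. This proves the first claim.

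For the second, apply the first to the ball of radius $i$ about the origin, with all four tolerances equal to $1/i$, for $i=1,2,\dots$. Condition (T) persists when tolerances are increased, so Theorem 1 completes the proof. □

*Remark 3* A coupling equation $e(x,z)=0$ can be written as $\|e(x,z)\|\le0$. For a small ball $\Theta$ about $(-\eta,0,0)$ with $\eta>0$, the perturbation turns it into a feasibility tolerance close to $\eta$. Theorem 3 then applies with no uniqueness or rank condition. This statement concerns the relaxed equation, whereas [5] treats exact equations with a unique solution.

### 6.2 Number of subproblems

Let $N$ be the total number of passes through the loop of Subroutine 1 in a run of Algorithm 1. Each pass solves at most two subproblems.

**Theorem 4** (Sharp Tail Bound) *Let $\theta$ be uniformly distributed on $\Theta$, and apply Algorithm 1 to $(1_\theta)$.*

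1. *Suppose that $f$, $h$ and $p$ are Lipschitz in the inner variable, uniformly in $x$. For fixed tolerances there is a constant $C$ such that, for every $\beta\in(0,1)$, with probability at least $1-\beta$ every run has $N\le C\beta^{-n}$.*
2. *For every $n$ there are a Lipschitz instance, tolerances, a ball $\Theta$ and a constant $C'>0$ such that, for all small $\beta$, with probability at least $\beta$ every run has $N\ge C'\beta^{-n}$.*

*Proof* 1. Let $L>0$ be a Lipschitz constant in $z$ for $\varphi_\theta$ and $\kappa_\theta$, valid for all $\theta\in\Theta$. Put $\Xi=\max_{v\in V}\|\xi_v\|$ and

$$\delta_\beta=\min\Big\{\frac12,\ \frac\mu3,\ \frac{\varepsilon_f}5,\ \frac{\beta\sigma r^2}{3(n+2)K\Xi}\Big\}.$$

By (7), the set $\{|M_{v,j}|\le3\delta_\beta\}$ meets each line parallel to $\xi_v$ in a segment of length at most $6\delta_\beta\Xi/r^2$. The ball $\Theta$ contains the double cone over any central hyperplane section. The volume of this section is therefore at most $(n+2)/(2\sigma)$ times the volume of $\Theta$. By Fubini's theorem,

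$$\operatorname{Prob}\{|M_{v,j}(\theta)|\le3\delta_\beta\}\le\frac{3(n+2)\Xi\,\delta_\beta}{\sigma r^2}\le\frac\beta K.$$

With probability at least $1-\beta$, none of these events occurs. By Lemma 5, the algorithm then stops no later than the first iteration $k$ with $2^{-k}\le\delta_\beta$. For this iteration $2^k<2/\delta_\beta$. Lemma 1 gives

$$N\le\sum_{i=1}^k4(1+2\rho L\,2^i)^n\le8\Big(\frac{2+4\rho L}{\delta_\beta}\Big)^n.\tag{8}$$

Since $\delta_\beta\ge\beta\delta_1$, the first claim follows.

2. Take $Y=Z=[-2,5]^n$ and outer variables $x=(u,b',c')\in[1,2]^n\times[-1,1]^n\times[-1,1]$, with no outer constraints. Let $\omega(z)=\min\{1,\max\{0,z_1-2\}\}$ and

$$f=1-\omega(y),\qquad h=\omega(z),\qquad p=\min\{\tilde p(x,z),\ 4-z_1\},$$

$$\tilde p(x,z)=\operatorname{dist}(z,\{0,u,-u\})-b'^{\mathrm T}z-c'(\|z\|^2-1).$$

Set $\varepsilon_f=\varepsilon_h=\frac14$ and $\varepsilon_y=\varepsilon_u=\infty$. Center $\Theta$ at the origin, with $\sigma\le\frac14$ so small that $|\psi_\theta|\le\frac18$ on $Y$. Consider $\theta=(a,b,c)\in\Theta$ for which $s=-(a+c)$ lies in $(0,\frac1{10n}]$.

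For any $x$, give each of $u$ and $-u$ the weight $\frac12\|u\|^{-2}$, and give $0$ the weight $1-\|u\|^{-2}\ge0$. The weighted means of $z$ and $\|z\|^2$ are $0$ and $1$. Hence the weighted mean of $\tilde p+\psi_\theta$ is $-s<0$, and one of the three points is inner feasible.

Since $\omega$ vanishes at all three points, $(1_\theta)$ is feasible and $\bar h_\theta(x)\le\frac18$. Every point of $A_\theta$ therefore has $\omega(y)<\frac12$, that is, $f>\frac12$. The algorithm can stop only with $LBD>\frac14$.

Let $D$ be the set in (3) that yields such a bound. Suppose that some $u\in[1,2]^n$ has distance at least $50ns$ from $D\cup(-D)$. At $x=(u,b,s-a)\in X$,

$$\tilde p(x,z)+\psi_\theta(z)=\operatorname{dist}(z,\{0,u,-u\})+s-2s\|z\|^2.$$

On $Y$ one has $2s\|z\|^2\le\min\{\|z\|,50ns\}$, so this expression is positive on $D$. Every point of $D$ that is inner feasible at $x$ thus lies in
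$$B=\{z\in Y:4-z_1+\psi_\theta(z)\le0\}.$$
The set $B$ is nonempty and compact, and $\omega=1$ on it. If $y$ minimizes $h_\theta$ over $B$, then $(x,y)$ is feasible in (3) with $f=0$. This contradicts $LBD>\frac14$.

Consequently, the cubes of side $100ns$ centered at the points of $D\cup(-D)$ cover $[1,2]^n$, and

$$N\ge|D|\ge\tfrac12(100ns)^{-n}.$$

For some $\alpha>0$ and all small $s_0$, the event $0<s\le s_0$ has probability at least $\alpha s_0$. Taking $s_0=\beta/\alpha$ proves the second claim. □

*Remark 4* In (8) one can take $r=\mu/(3L)$ and $|V|\le(1+2\rho/r)^n$. The bound then depends on $X$ only through $L$ and the range of $f$. For fixed $n$ it is polynomial in $1/\beta$, $1/\sigma$ and the reciprocals of the tolerances.

The lower estimate does not depend on how $D$ is chosen. The point $(x,y)$ in its proof satisfies $h_\theta(x,y)\le h_\theta(x,z)$ for every $z\in D$ that is inner feasible at $x$. The estimate therefore also applies to the number of points in the basic lower bounding problem of [13, Sect. 3].

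### 6.3 Illustrative examples

*Example 6.1* (Condition (S) Is Not Generic) Perturb Example 1.1 by any $\theta$ with $|\psi_\theta|,|\psi_\theta'|\le\frac1{32}$ on $[0,1]$. Let $z_\theta$ solve $z+\psi_\theta(z)=\frac14$, and put $x_\theta=\psi_\theta(1)$.

The inner objective remains strictly decreasing. The unique inner solution is $z_\theta$ for $x<x_\theta$, and $1$ for $x\ge x_\theta$. Hence $f^*_\theta=z_\theta-x_\theta$ is not attained. By Corollary 1, (S) fails on a whole neighborhood of $\theta=0$.

The set $R_\theta$ consists of the feasible points and the single additional point $(x_\theta,z_\theta)$, so $f^R_\theta=f^*_\theta$. For $x<x_\theta$, the only rival of $(x,z_\theta)$ is $z_\theta$, so this point lies in $A_\theta$. Thus (T) holds for all these $\theta$ and all tolerances.

*Example 6.2* (The Exceptional Set) Let $X=[-1,1]^2$, $Y=[-1,1]$, $\varepsilon_f=\varepsilon_h=\frac14$ and

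$$f=y^2,\qquad h=-z^2,\qquad p=x_1+x_2z.$$

Take $\theta=(a,b,0)$ with $|a|,|b|\le\frac18$. At $x=(-a,-b)$ the function $P_\theta$ vanishes identically, so $f^R_\theta=0$. Every nonempty inner feasible set contains $1$ or $-1$. Comparison with that point shows that $y^2>\frac12$ on $A_\theta$. Hence (T) fails.

By Theorem 2, no correct solver-based method is guaranteed to terminate for these $\theta$. The exceptional set in Theorem 3 can thus contain an open piece of a hyperplane, and the quadratic term cannot be omitted.

## 7 Algorithmic extension to all instances

Theorem 2 and Example 6.2 rule out a solver-based method that solves every instance as given. Termination on every instance is possible if the method may add a small proximal term. The additional input is a bound $t_0>0$ on its weight.

**Algorithm 2** (Proximal Variant) For $k=1,2,\dots$, set $\delta=2^{-k}$ and $t=t_0\sqrt\delta$, and perform the following steps.

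1. (**Lower Bounding**) Call Subroutine 1 with $\gamma=\varphi$ to obtain $LBD$. **IF** $LBD=+\infty$ **THEN** report infeasibility and terminate. Otherwise let $(x,y)$ be the returned point.
2. (**Perturbation**) Choose $\theta$ with $\psi_\theta(z)=t\|z-y\|^2$. Call Subroutine 1 with $\gamma=\varphi_\theta$ to obtain a bound $LBD'$.
3. (**Probing**) Maximize $\min\{\varphi_\theta,\kappa_\theta\}(x,y,\cdot)$ over $Z$ with tolerance $\delta$. Let $\nu$ be the value at the returned point.
4. (**Termination**) **IF** $\nu<-\delta$ and $f(x,y)<\min\{LBD,LBD'\}+\varepsilon_f$ **THEN** output $(x,y)$ and $t$, and terminate.

**Theorem 5** (Termination on All Instances) *Under Assumptions 1 and 2 alone, Algorithm 2 terminates finitely. It either reports correctly that (1) is infeasible, or outputs $t\in(0,t_0)$ and a point $(x,y)$ such that:*

1. *$(x,y)\in Q$ and $f(x,y)<f^*+\varepsilon_f$ for the original program.*
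2. *$(x,y)$ is $\varepsilon$-optimal in $(1_\theta)$, where $\psi_\theta(z)=t\|z-y\|^2$.*

*Proof* Since $\psi_\theta(y)=0$, the point from Step 1 lies in both $Q$ and $Q_\theta$. If $\nu<-\delta$, the maximum in Step 3 is negative, so $(x,y)\in A_\theta$. Both claims then follow from $LBD\le f^*$ and $LBD'\le f^*_\theta$. A report of infeasibility is correct as in Theorem 1.

Suppose that the algorithm never terminates. Then $R\ne\emptyset$ by Lemma 2. Choose $r$ as in (6), for a ball containing all $\theta$ that can occur in Step 2. If $\|z-y\|\le3r$, then $\kappa_\theta(x,y,z)\le-\mu$. Otherwise

$$\varphi_\theta(x,y,z)=\varphi(x,y,z)-t\|z-y\|^2\le2\delta-9r^2t_0\sqrt\delta.$$

Hence $\nu<-\delta$ for all large $k$.

Next, $0\le\psi_\theta\le4\rho^2t$ on $Z$. Any point returned in Step 2 therefore lies in $Q_\theta\subset Q$ and satisfies $\max_Z\varphi\le2\delta+4\rho^2t$. Lemmas 1 and 2 give $\liminf_k LBD'\ge f^R$. Since
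$$f(x,y)\le LBD+\delta\le f^R+\delta,$$
the test in Step 4 succeeds for large $k$, a contradiction. □

*Remark 5* Inner optimality in Theorems 3–5 refers to the perturbed program, whose optimal value need not be close to $f^*$. In Example 6.2, $f^*=1$, while the perturbation $tz^2$ gives the optimal value $0$ for every $t>0$. A related sensitivity to inner feasibility tolerances is documented in [1]. Theorem 1 involves no perturbation.

## 8 Conclusions and future work

The Slater hypothesis of [13] was replaced by the strictly weaker condition (T). For outer host sets without isolated points, (T) describes exactly the instances on which a correct solver-based method can be guaranteed to terminate. Unlike the Slater hypothesis, it holds for almost every quadratic perturbation of any continuous instance. For Lipschitz functions, the tail exponent of the number of subproblems was determined.

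No numerical experiments are reported. An implementation should retain the sets $D$ between iterations and could use branching. The constant in Theorem 4 grows rapidly with $n_y$, and its best dependence on the tolerances is not determined here. It would also be of interest to extend Theorem 3 to exact coupling equations and to programs with more than two levels.
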